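# Which Objectives Can a Linear Optimizer Optimize?

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that minimizes weighted average loss can be reused to minimize any convex function of group losses, or any Lipschitz function of the losses of a constant number of groups. We determine how far such reductions can go. To every Lipschitz objective we assign a geometric quantity, its *Jensen number*, and prove that it equals the number of linear optimizations needed, up to a logarithmic factor and a polynomial in the accuracy slack. Neither bound involves the number of groups. We deduce an exact criterion for the existence of a polynomial-time reduction. For objectives that treat people anonymously, the boundary turns out to be the Pigou–Dalton transfer principle. If the principle holds, then $2^{O(1/\sqrt\epsilon)}$ calls suffice for a population of any size, and this exponent is optimal. If it fails by a fixed amount, then the number of calls is exponential in the population.

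## 1 Introduction

A city that is placing clinics may own a good solver for minimizing weighted average travel time. What it cares about is usually more complicated: the gaps between neighborhoods, the burden on the worst-served residents, or an index of inequality. It would like to know whether its solver is enough.

Formally, the problem is
$$\min_{c\in\mathcal C} f(\ell_1(c),\ldots,\ell_n(c)),\tag{1}$$
where $\ell_i(c)\in[0,1]$ is the expected loss of group $i$ under a possibly randomized choice $c$. A group may be a single person. The objective $f$ is known, but the choices can be reached only through a linear optimizer, which minimizes $\sum_i w_i\ell_i(c)$ for given weights $w$.

Alabi, Immorlica and Kalai (2018) solved (1) in two cases. For arbitrary Lipschitz $f$ they search a grid, at a cost exponential in $n$. For convex $f$ the cost is polynomial in $n$. A few other objectives, such as the mean plus the Gini index, are handled by splitting them into convex problems. This leaves open which objectives can be reduced to linear optimization when there are many groups.

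The answer depends on how good outcomes mix. Take a lottery over loss vectors that all have $f\le\theta$. If $f$ is convex, then the mean of the lottery also has $f\le\theta$. Otherwise we may have to discard part of the lottery before averaging. The *Jensen number* $J_\epsilon(f)$ is the least $J$ such that we can always keep a $1/J$ fraction whose mean has $f\le\theta+\epsilon$.

**Theorem 4 (Informal version).** *For every Lipschitz $f$, reaching error $\epsilon$ requires at least $J_\epsilon(f)/2$ calls to the linear optimizer. One reduction reaches error $\epsilon+\gamma$ with $\tilde O(J_\epsilon(f))\cdot\mathrm{poly}(1/\gamma)$ calls, whatever the number of groups.*

Both bounds hold for each individual objective. The theorem also covers objectives that cannot be split into a subexponential number of convex problems (Observation 5).

**Running time.** Theorem 6 shows that a polynomial-time reduction exists if and only if the Jensen number is polynomial and $f$ can be efficiently minimized over explicitly written linear programs. So the Jensen number is the only extra obstacle created by hiding the feasible set behind an optimizer.

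**Anonymous objectives.** Measures of welfare and inequality are usually unchanged when people of the same demographic type swap losses. The Pigou–Dalton principle asks, in addition, that moving two such people's losses toward each other never makes the objective worse. It is an ethical axiom, much weaker than convexity. Let $\Delta$ be the largest amount by which a sequence of such transfers increases $f$.

**Theorem 8 (Informal version).** *For every anonymous Lipschitz objective on $n$ people of $K$ types, error $\Delta+\gamma$ is achievable with $2^{O(K/\sqrt\gamma)}$ calls in time $2^{O(K/\sqrt\gamma)}\mathrm{poly}(n)$, and this exponent is optimal. For large $n$, error $\Delta-\gamma$ requires $2^{\Omega(\gamma^2n)}$ calls.*

**Organization.** Sections 2 and 3 cover earlier work and notation. Section 4 treats arbitrary objectives, Section 5 anonymous ones, and Section 6 learning. The longer proofs are in the appendix.

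## 2 Related Work

**Reductions to linear optimization.** Narasimhan et al. (2015) handle convex and ratio-of-linear classification losses. Agarwal et al. (2018), Kearns et al. (2018) and Yang et al. (2020) handle linear fairness constraints over many groups, and Hartman et al. (2024) reduce leximin to weighted sums. Like the results of Alabi et al. (2018), these give sufficient conditions. Recent lower bounds for linear optimization oracles concern convex objectives (Grimmer and Liu, 2026; Pokutta, 2026). We know of no earlier condition on $f$ that is both necessary and sufficient.

**Centerpoints and Helly numbers.** Two works are closest to Theorem 4. Basu and Oertel (2017) minimize a convex function over a known non-convex set by querying centerpoints. Their upper bound depends on the Helly number of the set and on a volume ratio, and they give nearly matching lower bounds for continuous and (mixed-)integer domains. Hanneke, Livni and Moran (2021) show that online learning with restricted predictors has mistake bound $O(Lh\log h)$ and lower bound $\max(L,h-1)$, where $L$ is the Littlestone dimension and $h$ the dual Helly number.

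We take the idea of querying a deep point from the first work, and the goal of a dimension-free bound from the second. Our parameter is instead built from the zonoid regions of Koshevoy and Mosler (1997). Using such a region as the feasible set gives a lower bound against randomized algorithms with arbitrary exact queries.

**Frank–Wolfe and entropy methods.** Lemma 3 is a standard procedure in the style of Frank and Wolfe (1956) and Gilbert (1966). Our potential combines entropy projection, as in totally corrective boosting (Warmuth et al., 2006), with the Gaussian smoothing used in margin bounds (Langford and Shawe-Taylor, 2002). The pigeonhole step in Theorem 6 is related to the midpoint argument for the theorem of Doignon (1973).

**Majorization.** Symmetric functions that obey the transfer principle are called Schur-convex (Marshall et al., 2011). Controlling a loss vector through its sorted partial sums is a familiar technique (Goel and Meyerson, 2006; Chakrabarty and Swamy, 2019). The exponent $1/\sqrt\epsilon$ comes from the metric entropy of convex functions (Bronshtein, 1976), of which we prove a weighted, constructive form.

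## 3 Mathematical Notation

Inner products are normalized: $\langle u,v\rangle=\frac1n\sum_i u_iv_i$ and $\|v\|^2=\langle v,v\rangle$ on $\mathbb R^n$. Thus $[0,1]^n$ has diameter 1. We call $f:[0,1]^n\to\mathbb R$ *Lipschitz* if $|f(x)-f(y)|\le\|x-y\|$. An $L$-Lipschitz objective is handled by dividing it and the accuracy by $L$. In particular, the unnormalized norm of Alabi et al. corresponds to $L=\sqrt n$. We write $(t)_+=\max(t,0)$.

A *lottery* $\mu$ is a finitely supported probability distribution on $[0,1]^n$, and $\bar\mu$ is its mean. We write $\nu\le J\mu$ if $\nu(x)\le J\mu(x)$ for all $x$. For example, this holds when $\nu$ is $\mu$ conditioned on an event of probability at least $1/J$.

## 4 Arbitrary Objectives

We use the model of Alabi et al. (2018). The set $\mathcal C$ is closed under uniform mixtures, and the loss $\ell:\mathcal C\to[0,1]^n$ of a mixture is the average of the losses. Performance is measured against a nonempty set $\bar{\mathcal C}\subseteq\mathcal C$. Let $F=\ell(\bar{\mathcal C})$. The *error* of a choice $c$ is $f(\ell(c))-\inf_F f$. We combine their linear optimizer and loss assessor into one operation.

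**Definition 1 (Call).** A call with tolerance $\tau\ge0$ takes $w\in\mathbb R^n$ and returns $c\in\mathcal C$ and a report $s\in[0,1]^n$ such that
$$\langle w,\ell(c)\rangle\le\inf_{a\in F}\langle w,a\rangle+\tau\|w\|,\qquad\|s-\ell(c)\|\le\tau .$$

A *reduction* knows $f$, sees the instance only through calls, and outputs a mixture of choices it has received. Let $Q_\epsilon(f)$ be the least number of exact ($\tau=0$) calls with which a randomized reduction has error at most $\epsilon$ with probability at least $1/2$ on every instance.

**Definition 2 (Jensen number).** For $\epsilon\ge0$, $J_\epsilon(f)$ is the least $J\in[1,\infty]$ such that for every lottery $\mu$ there is a lottery $\nu\le J\mu$ with
$$f(\bar\nu)\le\max_{x\in\operatorname{supp}\mu}f(x)+\epsilon .$$

The least value exists because, by compactness, the admissible $J$ for each $\mu$ form a closed set. Note that $J_0(f)=1$ exactly when $f$ is quasi-convex.

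Our algorithms reach the optimizer through the following procedure.

**Lemma 3.** *Let $P\subseteq[0,1]^n$ be compact and convex, $0<\beta\le1$ and $\tau\le\beta/4$. Using at most $T=\lceil1/\beta^2\rceil$ calls and linear maximizations over $P$, a procedure* Approach$(P)$ *returns one of the following:*

- *a uniform mixture $c$ of $T$ received choices, with $\ell(c)$ within $3\beta$ of $P$;*
- *a unit vector $w$ with $\langle w,a-p\rangle>\beta$ for all $a\in F$ and $p\in P$.*

Algorithm 1 keeps a set $A$ of good loss vectors that may still be feasible. It places a well-spread lottery on $A$, uses Definition 2 to find a good point deep inside that lottery, and tests the point. A failed test removes a noticeable part of the lottery.

With the uniform lottery, the number of tests would grow with $\log|A|$ and hence with $n$. We therefore measure spread after blurring. Let $\mathcal N$ be the centered Gaussian with independent coordinates of variance $n\sigma^2$. For $g\sim\mathcal N$ and unit $w$, the variable $\langle w,g\rangle$ then has variance $\sigma^2$. Define
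$$\Psi(\mu)=\mathrm{KL}(\mu*\mathcal N\,\|\,\mathcal N).$$

> **Algorithm 1.** LotteryOpt
>
> **Input:** $f$, $\epsilon\ge0$, $\gamma\in(0,1]$, and a finite $J\ge J_\epsilon(f)$.
>
> Let $\beta=\gamma/5$, $\delta=\beta/(10J)$ and $\sigma^2=\beta^2/(32\ln(4/\delta))$. Let $G\subseteq[0,1]^n$ be a finite $\beta/2$-net.
>
> For $\theta=\min_G f,\ \min_G f+\beta,\ \min_G f+2\beta,\ldots$, set $A=\{r\in G:f(r)\le\theta\}$ and repeat while $A\neq\emptyset$:
>
> 1. Let $\mu$ minimize $\Psi$ among lotteries on $A$.
> 2. Choose $\nu\le J\mu$ with $f(\bar\nu)\le\theta+\epsilon$.
> 3. Run Approach$(\{\bar\nu\})$. If it returns a choice, output it and stop.
> 4. Otherwise it returns $w$. Replace $A$ by $\{r\in A:\langle w,r-\bar\nu\rangle\ge\beta/2\}$.

Two remarks apply.

- Algorithm 1 economizes on calls only. Running time is the subject of Section 4.1.
- For nondecreasing $f$, all our algorithms can use an optimizer that accepts only nonnegative weights. Given $w$, call it on $(w)_+$ and pretend that the loss is 1 wherever $w_i<0$. The pretended losses satisfy Definition 1 and dominate the true ones.

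**Theorem 4.** *Let $f:[0,1]^n\to\mathbb R$ be Lipschitz, $\epsilon\ge0$ and $J=J_\epsilon(f)$.*

*(a) $Q_\epsilon(f)\ge J/2$.*

*(b) If $J<\infty$, then for every $\gamma\in(0,1]$,* LotteryOpt *has error at most $\epsilon+\gamma$. It is deterministic and makes $O(J\gamma^{-6}\log(2J/\gamma))$ calls with tolerance $\gamma/20$.*

The proofs of Lemma 3 and Theorem 4 are in Appendix A.1.

To compare with earlier reductions, suppose that each sublevel set $\{f\le\theta\}$ is covered by $N$ convex subsets of $\{f\le\theta+\epsilon\}$. Conditioning on the most likely piece gives $J_\epsilon(f)\le N$. Covering by small cubes gives $J_\epsilon(f)\le\lceil1/\epsilon\rceil^n$, which recovers the polynomial number of calls of Alabi et al. for constant $n$. One might guess that a small convex cover is the only reason for an objective to be easy. It is not.

**Observation 5.** *For all large $n$ there is a Lipschitz $f$ with $J_\epsilon(f)\le1/\epsilon$ for all $\epsilon\in(0,1]$, such that covering $\{f\le0\}$ takes $2^{\Omega(n)}$ convex subsets of $\{f<0.1\}$.*

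**Proof.** By random choice there are $2^{\Omega(n)}$ vectors $u_i\in\{\pm1\}^n$ with pairwise inner products at most $0.1$. Put
$$\rho(x)=\max_i\langle u_i,2x-1\rangle,\qquad f=\tfrac12\bigl(\min(\rho-0.6,\,1-\rho)\bigr)_+ .$$
Each point $(1+u_i)/2$ has $\rho=1$ and $f=0$. The midpoint of two of them has $\rho\le0.55$, so the segment between them contains a point with $\rho=0.8$ and $f=0.1$. This proves the covering claim.

Now let $\theta$ be the maximum of $f$ on the support of $\mu$, and suppose $f(\bar\mu)>\theta+\epsilon$. Then some $X=\langle u_i,2x-1\rangle\le 1$ has mean above $0.6+2\theta+2\epsilon$. So the event $X>0.6+2\theta$ has probability at least $\epsilon$. On this event $\rho=X$, because $\langle u_i+u_j,2x-1\rangle\le1+\langle u_i,u_j\rangle\le1.1$ for $j\ne i$. Hence $f\le\theta$ forces $X\ge1-2\theta$. The conditional mean therefore has $\rho\ge1-2\theta$ and $f\le\theta$. ∎

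### 4.1 Running Time

Consider Lipschitz objectives $f_n:[0,1]^n\to\mathbb R$ given by an evaluation oracle. A reduction is *efficient* if it is deterministic and reaches error $\epsilon$ with both running time and $1/\tau$ at most $\mathrm{poly}(n,1/\epsilon)$. Reports have $O(\log(2/\tau))$ bits per coordinate.

An *explicit solver* receives $\epsilon$ and a nonempty region $\{x\in[0,1]^n:\exists y,\ Ax+By\le b\}$ with rational data. It returns a point of the region at which $f_n$ is within $\epsilon$ of its minimum there. It is efficient if it is deterministic and polynomial in $1/\epsilon$ and the input length.

**Theorem 6.** *The family $(f_n)$ has an efficient reduction if and only if it has an efficient explicit solver and $J_\epsilon(f_n)\le\mathrm{poly}(n,1/\epsilon)$. The equivalence also holds if all bounds are only required to be polynomial for each fixed $\epsilon$.*

The proof is in Appendix A.2.

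## 5 Anonymous Objectives

Now let each coordinate be a person, and partition the people into $K$ types. Overlapping demographic groups are accommodated by taking their intersections as types. An objective is *anonymous* if it is invariant under permutations within types. Let $P(y)$ be the convex hull of all such permutations of $y$.

A *transfer* replaces the losses of two people of the same type by two losses that lie between them and have the same sum. By the theorems of Hardy–Littlewood–Pólya and Rado, $x\in P(y)$ if and only if $x$ arises from $y$ by finitely many transfers (Marshall et al., 2011).

**Definition 7 (Transfer defect).** $\Delta(f)=\max\{f(x)-f(y):y\in[0,1]^n,\ x\in P(y)\}$.

Thus $\Delta(f)=0$ exactly when $f$ obeys the Pigou–Dalton principle within types. Algorithm 2 exploits the fact that there are few essentially different sets $P(y)$, however large the population.

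> **Algorithm 2.** TransferOpt
>
> **Input:** anonymous $f$ and $\gamma\in(0,1]$. Let $\beta=\gamma/5$.
>
> 1. Using Lemma 10 on each type, list a set $R$ such that every $P(y)$ is within Hausdorff distance $\beta$ of $P(r)$ for some $r\in R$.
> 2. Run Approach$(P(r))$ for each $r\in R$.
> 3. Among the mixtures returned, output the one whose average report has the least value of $f$.

**Theorem 8.** *Let $f$ be Lipschitz and anonymous, with $K$ types and $\Delta=\Delta(f)$. Let $\gamma\in(0,1]$.*

*(a)* TransferOpt *has error at most $\Delta+\gamma$. It makes $2^{O(K/\sqrt\gamma)}$ calls with tolerance $\gamma/20$ and runs in time $2^{O(K/\sqrt\gamma)}\mathrm{poly}(n)$.*

*(b) If $\gamma\le\Delta$ and $n\ge16K/\gamma^4$, then $Q_{\Delta-\gamma}(f)\ge\frac14e^{\gamma^2n/2}$.*

*(c) For all $K,m\ge1$ there is a nondecreasing, anonymous, Lipschitz $f$ with $K$ types and $\Delta(f)=0$ such that $Q_{1/(32m^2)}(f)\ge\frac14e^{Km/32}$.*

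Part (c) shows that the exponent in (a) is optimal up to a constant factor. The proof is in Appendix A.3.

### 5.1 Specific Objectives

Transfers preserve the mean loss of each type. They do not increase any convex anonymous statistic, such as a type's standard deviation, its Gini mean difference, or the average loss of its worst-off tenth. Hence $\Delta(f)=0$ whenever $f$ depends arbitrarily on the type means and in a nondecreasing way on any number of such statistics. Theorem 8(a) applies to every Lipschitz objective of this form, even if it has many local minima.

In contrast, Alabi et al. motivate non-convexity with the concave objective $\sum_i\sqrt{l_i}$. Consider its Lipschitz variant $\frac1n\sum_i\sqrt{l_i+1/4}$ for even $n$. Comparing the constant vector $1/2$ with a balanced vector of zeros and ones gives $\Delta>0.05$. Error $0.04$ therefore requires $2^{\Omega(n)}$ calls. For this example, their exponential dependence on the number of groups is unavoidable.

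## 6 Learning Applications

Let $\mathcal H$ be a class of binary classifiers of VC dimension $d$, and let $\mathcal C$ consist of its uniform mixtures. Each example $z=(x,y)$ has a type $k(z)\in\{1,\ldots,K\}$, which is needed only in training. Its individual error rate is $e_c(z)=\Pr[c(x)\ne y]$, over the randomness of $c$. Let $\mathcal L(c)$ be the law of $(k(z),e_c(z))$ for a random example.

Give $\{1,\ldots,K\}\times[0,1]$ the metric that equals $|s-t|$ within a type and 1 across types. Let $\Phi$ be a function of laws on this space that is 1-Lipschitz in the Wasserstein distance $W_2$. Suppose that transfers never increase $\Phi$ on empirical laws.

**Corollary 9.** *For $\epsilon,\delta\in(0,1)$, one can find $c\in\mathcal C$ with $\Phi(\mathcal L(c))\le\inf_{\bar c\in\mathcal C}\Phi(\mathcal L(\bar c))+\epsilon$ with probability at least $1-\delta$. This takes $n=\mathrm{poly}(d,K,1/\epsilon,\log(1/\delta))$ examples, $2^{O(K/\sqrt\epsilon)}$ weighted empirical risk minimizations over $\mathcal H$, and $2^{O(K/\sqrt\epsilon)}\mathrm{poly}(n)$ further time and evaluations of $\Phi$.*

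So a non-convex learning objective may depend on the whole distribution of error rates within each group, and not only on group averages. The proof is in Appendix A.4.

## 7 Conclusions

The cost of reducing an objective to linear optimization is governed by how large a share of any lottery of good outcomes can be averaged into a good outcome. For anonymous objectives this becomes the transfer principle.

Our lower bounds concern black-box reductions, so special structure in $\mathcal C$ may circumvent them. As in earlier work, the guarantees concern expected losses. We have not tried to optimize the factor $\gamma^{-6}$ in Theorem 4, and its best value remains open.

## References

- A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.
- D. Alabi, N. Immorlica, A. T. Kalai. Unleashing linear optimizers for group-fair learning and optimization. COLT, 2018.
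- A. Basu, T. Oertel. Centerpoints: a link between optimization and convex geometry. SIAM J. Optim., 2017.
- E. M. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J., 1976.
- D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC, 2019.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.
- J.-P. Doignon. Convexity in cristallographical lattices. J. Geometry, 1973.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Res. Logist. Quart., 1956.
- E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. SIAM J. Control, 1966.
- A. Goel, A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica, 2006.
- B. Grimmer, N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
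- S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT, 2021.
- E. Hartman, Y. Aumann, A. Hassidim, E. Segal-Halevi. Reducing leximin fairness to utilitarian optimization. arXiv:2409.10395, 2024.
- M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. ICML, 2018.
- G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. Ann. Statist., 1997.
- J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NIPS, 2002.
- A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
- H. Narasimhan, H. Ramaswamy, A. Saha, S. Agarwal. Consistent multiclass algorithms for complex performance measures. ICML, 2015.
- S. Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026.
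- M. Warmuth, J. Liao, G. Rätsch. Totally corrective boosting algorithms that maximize the margin. ICML, 2006.
- F. Yang, M. Cisse, S. Koyejo. Fairness with overlapping groups. arXiv:2006.13485, 2020.

## A Appendix

### A.1 Proof of Theorem 4

**Proof of Lemma 3.** Start with $u_0=0$. At step $t\le T$, make a call on $u_{t-1}$ to get $(c_t,s_t)$, and let $p_t$ maximize $\langle u_{t-1},p\rangle$ over $P$. If
$$\langle u_{t-1},s_t-p_t\rangle>\tfrac32\beta\|u_{t-1}\|,$$
return $w=u_{t-1}/\|u_{t-1}\|$. For $a\in F$ and $p\in P$ we then have $\langle w,a-p\rangle\ge\langle w,s_t-p_t\rangle-2\tau>\beta$.

Otherwise set $u_t=u_{t-1}+s_t-p_t$. Then $\|u_t\|^2\le(\|u_{t-1}\|+\frac32\beta)^2+1$, so $\|u_t\|\le\frac32\beta t+\sqrt t$ by induction. After $T$ steps, the average of the $s_t$ is within $\|u_T\|/T\le\frac52\beta$ of $P$. Return the uniform mixture of the $c_t$, whose loss is within $\tau$ of that average. ∎

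**Proof of Theorem 4(a).** At least one call is always needed, so assume $J>1$ and fix $1\le J'<J$. By Definition 2 there is a lottery $\mu$, with $\theta=\max_{\operatorname{supp}\mu}f$, such that $f>\theta+\epsilon$ throughout the polytope
$$Z=\{\bar\nu:\nu\le J'\mu\}.$$
For each $w$, fix a minimizer $z(w)$ of $\langle w,\cdot\rangle$ over $Z$, and let $H_w=\{a:\langle w,a\rangle<\langle w,z(w)\rangle\}$. Then $\mu(H_w)<1/J'$. Indeed, otherwise the mean of $\mu$ conditioned on $H_w$ would lie in $Z$ and beat $z(w)$.

For $a\in\operatorname{supp}\mu$, consider the instance $\mathcal C=\bar{\mathcal C}=\operatorname{conv}(Z\cup\{a\})$ with $\ell$ the identity. Its optimum is at most $\theta$. It has an exact optimizer that returns $a$ if $a\in H_w$ and $z(w)$ otherwise.

Fix the coins of a reduction that makes $q$ calls. Let $w_1,\ldots,w_q$ be its queries when every answer is $z(w_i)$. For $a\sim\mu$, with probability at least $1-q/J'$ none of the sets $H_{w_i}$ contains $a$. In that case the reduction receives only points of $Z$. Its output then lies in $Z$ and has error above $\epsilon$. Averaging over the coins, success probability $1/2$ requires $q\ge J'/2$. Let $J'\uparrow J$. ∎

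**Proof of Theorem 4(b).** We first bound the number of rounds for one value of $\theta$. Write $\tilde\mu=\mu*\mathcal N$. A point mass at $r$ has $\Psi=\|r\|^2/(2\sigma^2)$, so by convexity every lottery satisfies
$$0\le\Psi(\mu)\le1/(2\sigma^2).\tag{2}$$
The minimum in step 1 exists by lower semicontinuity.

We use the Pythagorean inequality of Csiszár (1975). It states that if $P^*$ minimizes $\mathrm{KL}(\cdot\|R)$ over a convex set of distributions, with finite value, then every $P$ in the set satisfies $\mathrm{KL}(P\|R)\ge\mathrm{KL}(P^*\|R)+\mathrm{KL}(P\|P^*)$. Since $A$ only shrinks, the lotteries $\mu,\mu'$ of consecutive rounds satisfy
$$\Psi(\mu')\ge\Psi(\mu)+\mathrm{KL}(\tilde\mu'\|\tilde\mu).\tag{3}$$

Let $\nu,w$ belong to the earlier round. Put $X(r)=\langle w,r-\bar\nu\rangle$, and let $H\subseteq\mathbb R^n$ be the halfspace $\{X\le\beta/4\}$. Under $\nu$, the variable $X$ is at least $-1$ and has mean zero. So $0\ge-\nu(H)+(1-\nu(H))\beta/4$, which gives $\nu(H)\ge\beta/5$ and hence $\mu(H)\ge\beta/(5J)$. Gaussian noise keeps a point of $H$ in $H$ with probability at least $1/2$. Therefore $\tilde\mu(H)\ge\delta$.

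On the other hand, $X\ge\beta/2$ on the support of $\mu'$. So $\tilde\mu'(H)\le e^{-\beta^2/(32\sigma^2)}=\delta/4$. Since $\mathrm{KL}(p\|q)\ge\int(\sqrt p-\sqrt q)^2$ for densities $p,q$,
$$\mathrm{KL}(\tilde\mu'\|\tilde\mu)\ge\Bigl(\sqrt{\tilde\mu(H)}-\sqrt{\tilde\mu'(H)}\Bigr)^2\ge\delta/4 .$$
By (2) and (3), there are at most $1+2/(\sigma^2\delta)=O(J\beta^{-3}\log(J/\beta))$ rounds for each $\theta$.

For correctness, fix any $a\in F$ and take $r\in G$ within $\beta/2$ of it. Every vector $w$ returned by Approach has $\langle w,a-\bar\nu\rangle>\beta$, so step 4 never deletes $r$. The algorithm therefore stops no later than the first $\theta\ge f(r)$, and at that time $\theta\le f(a)+\frac32\beta$. Its output satisfies
$$f(\ell(c))\le f(\bar\nu)+3\beta\le\theta+\epsilon+3\beta\le f(a)+\epsilon+\gamma .$$
The range of $f$ has length at most 1, so $O(1/\beta)$ values of $\theta$ are tried. Each round makes $O(1/\beta^2)$ calls, which gives the stated total. ∎

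### A.2 Proof of Theorem 6

Suppose there is an efficient reduction. Rounded exact answers are valid answers for it, so Theorem 4(a) bounds $J_\epsilon(f_n)$. To obtain an explicit solver, let the choices be the points of the region and answer each call by linear programming. The resulting mixture is a point of the region.

For the converse, let $\beta=1/\lceil5/\epsilon\rceil$, $\eta=\beta^3/100$ and $\tau=\beta/4$. Write $f=f_n$ and define
$$g(x)=f(x)+\beta\|x\|^2 .$$

*Minimizing $g$.* We can minimize $g$ to within $3\eta$ over an explicit polytope $C\subseteq[0,1]^n$. Interpolating $t^2$ piecewise linearly in each coordinate gives a convex function $q$ with $\|x\|^2\le q(x)\le\min(1,\|x\|^2+\eta)$. Its sublevel sets have polynomial-size linear descriptions with auxiliary variables. For each $\rho\in\{0,\eta,\ldots,1\}$, run the solver with accuracy $\eta$ on $C\cap\{q\le\rho\}$, if that set is nonempty. Keep the answer with the least $g$.

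If $x^*$ minimizes $g$ on $C$, then some $\rho$ satisfies $q(x^*)\le\rho\le\|x^*\|^2+2\eta$. The answer for this $\rho$ has $g\le g(x^*)+3\eta$.

*The reduction.* Start with $C_1=[0,1]^n$. In round $t$, let $x_t$ minimize $g$ over $C_t$ to within $3\eta$, and run Approach$(\{x_t\})$. If it returns a choice, output it. Otherwise, round the coefficients of $\langle w,x-x_t\rangle$ to $O(\log(n/\beta))$ bits, obtaining an affine function $h$ that differs from it by at most $\beta/4$ on the cube. Set $C_{t+1}=C_t\cap\{h\ge3\beta/4\}$.

By Lemma 3, every $C_t$ contains $F$. So for every $a\in F$ the output satisfies
$$f(\ell(c))\le g(x_t)+3\beta\le g(a)+3\eta+3\beta\le f(a)+\epsilon .$$
Also, every point of $C_{t+1}$ is at least $\beta/2$ from $x_t$. Hence the iterates are pairwise at least $\beta/2$ apart.

*The number of rounds.* Sort the iterates into $O(\eta^{-2})$ buckets according to $\lfloor f(x_t)/\eta\rfloor$ and $\lfloor\|x_t\|^2/\eta\rfloor$. Suppose a bucket has at least $2J_\eta(f)$ members, and let $x_s$ be the earliest. Apply Definition 2 to the uniform lottery on the bucket. This gives a lottery $\nu$ whose atoms have mass at most $1/2$, with $f(\bar\nu)\le f(x_s)+2\eta$.

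Independent samples $X,X'\sim\nu$ differ with probability at least $1/2$, so
$$\|\bar\nu\|^2=\mathbb E\|X\|^2-\tfrac12\mathbb E\|X-X'\|^2\le\|x_s\|^2+\eta-\beta^2/16 .$$
Therefore $g(\bar\nu)\le g(x_s)+3\eta-\beta^3/16<g(x_s)-3\eta$. But $\bar\nu\in C_s$ by convexity, which contradicts the choice of $x_s$.

So there are $O(J_\eta(f)/\eta^2)$ rounds. Each adds one inequality of polynomial length, and both versions of the theorem follow. ∎

### A.3 Proof of Theorem 8

We begin with the net used by Algorithm 2, for a single type.

**Lemma 10.** *For $N\ge1$ and $\beta\in(0,1]$, one can list $2^{O(1/\sqrt\beta)}$ vectors in $[0,1]^N$, in time $2^{O(1/\sqrt\beta)}\mathrm{poly}(N)$, such that for every $y\in[0,1]^N$ the set $P(y)$ is within Hausdorff distance $\beta$ of $P(r)$ for some listed $r$.*

**Proof.** It suffices to consider nonincreasing vectors, which we view as step functions on $[0,1]$.

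*Step 1: coding partial sums.* Let $x:[0,1]\to[0,1]$ be nonincreasing and $L(t)=\int_0^tx$. For a dyadic interval $I=[u,v]$, put
$$d_I=L\bigl(\tfrac{u+v}2\bigr)-\tfrac12\bigl(L(u)+L(v)\bigr).$$
Then $0\le d_I\le|I|(x(u)-x(v))$, so $\sum_{|I|=2^{-j}}d_I\le2^{-j}$. Successive linear interpolation gives $L(t)=tL(1)+\sum_Id_I\Lambda_I(t)$, where $\Lambda_I$ is the tent of height 1 on $I$.

Fix an integer $q\ge0$ and let $\alpha_j=4^{-q}2^{-\lfloor|j-q|/2\rfloor}$. The *code* of $x$ consists of $\lfloor4^qL(1)\rfloor$ and the integers $\lfloor d_I/\alpha_j\rfloor$ for $|I|=2^{-j}$, $0\le j\le2q$. Say that $x'$ *fits* the code if each of its corresponding quantities lies in the closed interval from the recorded integer to the next one. Its integral $L'$ then satisfies
$$\sup_t|L(t)-L'(t)|\le4^{-q}+\sum_{j\le2q}\alpha_j+\sum_{j>2q}2^{-j}\le9\cdot4^{-q}.$$

At level $j$, the code is a list of $2^j$ nonnegative integers with sum at most $b_j=2^{-j}/\alpha_j$. There are $\binom{2^j+b_j}{b_j}$ such lists. With $i=|j-q|$, the smaller of $2^j$ and $b_j$ is at most $2^{q-i/2}$, and the larger is at most $2^{3i}$ times the smaller. Since $\ln\binom{a+b}a\le a\ln(e(1+b/a))$, the logarithm of the count is $O(2^{q-i/2}(1+i))$. These terms sum to $O(2^q)$. Choosing $q$ appropriately, accuracy $\alpha\in(0,1)$ for $L$ is achieved with $2^{O(1/\sqrt\alpha)}$ codes, which are easily enumerated.

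*Step 2: more accuracy in the tails.* Let $\eta=\beta/8$. For each $i\ge0$ with $\eta(4/3)^i<1$, record codes of accuracy $\eta(4/3)^i$ for the two nonincreasing functions $x(4^{-i}t)$ and $1-x(1-4^{-i}t)$. The exponents form a geometric series, so there are $2^{O(1/\sqrt\eta)}$ combined codes.

If $x'$ fits the combined code of $x$, then $v=x-x'$ satisfies
$$\Bigl|\int_0^tv\Bigr|,\ \Bigl|\int_{1-t}^1v\Bigr|\le\eta3^{-i}\qquad\text{for all }i\ge0\text{ and }t\le4^{-i}.\tag{4}$$
For unrecorded $i$ this follows from $|v|\le1$.

Every coded quantity is affine in the vector. So the nonincreasing vectors that fit a combined code form an explicit polytope. We list one point from each nonempty polytope by linear programming.

*Step 3: Hausdorff distance.* The Hausdorff distance between two compact convex sets is the largest difference of their support functions on unit vectors. By the rearrangement inequality, for $P(x)$ and $P(x')$ this is the maximum of $|\int_0^1wv|$ over nonincreasing $w$ with $\int_0^1w^2=1$.

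Write $w=\int_0^\infty(\mathbf 1[w>s]-\mathbf 1[w<-s])\,ds$. The set $\{w>s\}$ is an initial interval and $\{w<-s\}$ is a final interval. Each has length at most $\min(1,s^{-2})$. Apply (4) with $i=0$ for $s\le1$, and with index $i$ for $s\in[2^i,2^{i+1}]$. This gives
$$\Bigl|\int_0^1wv\Bigr|\le2\Bigl(\eta+\sum_{i\ge0}2^i\eta3^{-i}\Bigr)=8\eta=\beta.\qquad∎$$

**Proof of Theorem 8(a).** Let $R$ be the product of the lists for the $K$ types. Each $P(y)$ is a product over types, and the squared norm is a weighted average of the squared norms of the types. So $R$ has the property required in step 1, and $|R|=2^{O(K/\sqrt\beta)}$. Linear maximization over $P(r)$ is done by sorting. This gives the bounds on calls and time.

Fix $a\in F$ and its representative $r$. Since $a$ is within $\beta$ of $P(r)$, Approach$(P(r))$ must return a mixture $c$. Its loss is within $3\beta$ of $P(r)$, and hence within $4\beta$ of $P(a)$. So $f(\ell(c))\le f(a)+\Delta+4\beta$. Selecting by reports rather than true losses costs at most a further $2\tau\le\beta/2$. ∎

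Both lower bounds use the standard fact that reweighting barely moves the mean of a product distribution.

**Lemma 11.** *If a lottery $\pi$ on $[0,1]^N$ has independent coordinates and $\nu\le B\pi$, then $\|\bar\nu-\bar\pi\|^2\le\ln B/(2N)$.*

**Proof.** Let $v=\bar\nu-\bar\pi$, $S=\sum_iv_i^2$ and $Y(z)=4\sum_iv_i(z_i-\bar\pi_i)$. By Jensen's inequality and Hoeffding's lemma,
$$e^{4S}\le\mathbb E_\nu e^Y\le B\,\mathbb E_\pi e^Y\le Be^{2S}.\qquad∎$$

**Proof of Theorem 8(b).** Choose $x\in P(y)$ with $f(x)=f(y)+\Delta$. Then $x$ is the mean of a random type-preserving permutation of $y$. Let $z\sim\pi$ have the same marginals as that random vector, but independent coordinates. Then $\bar\pi=x$.

We show that $z$ is usually close to a permutation of $y$. Let type $k$ have $n_k$ members, and let $N_k^z(t)$ count those with $z_i>t$. This count has mean $N_k^y(t)$ and variance at most $n_k/4$. Writing $\downarrow$ for sorting within types,
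$$\mathbb E\|z^\downarrow-y^\downarrow\|^2\le\frac1n\mathbb E\sum_i|z_i^\downarrow-y_i^\downarrow|=\frac1n\sum_k\int_0^1\mathbb E|N_k^z(t)-N_k^y(t)|\,dt\le\frac1{2n}\sum_k\sqrt{n_k}\le\frac12\sqrt{\frac Kn}.$$
By Markov's inequality and anonymity, with probability at least $1/2$ we have $f(z)\le f(y)+(K/n)^{1/4}\le f(y)+\gamma/2$. Let $\mu\le2\pi$ be $\pi$ conditioned on this event.

Let $J=J_{\Delta-\gamma}(f)$, which we may assume finite. Some $\nu\le J\mu\le2J\pi$ satisfies
$$f(\bar\nu)\le f(y)+\gamma/2+\Delta-\gamma=f(x)-\gamma/2 .$$
Thus $\|\bar\nu-x\|\ge\gamma/2$, and Lemma 11 gives $2J\ge e^{\gamma^2n/2}$. Now apply Theorem 4(a). ∎

**Proof of Theorem 8(c).** Give each type $2m$ people, arranged in $m$ pairs. For $j=1,\ldots,m$ let $t_j=(2j-1)/(2m)$, and define
$$\phi_{kj}(l)=\frac1{2m}\sum_{i\text{ of type }k}(l_i-t_j)_+-\frac1m\sum_{j'>j}(t_{j'}-t_j),\qquad f(l)=\frac1{Km}\sum_{k,j}\min\Bigl(\phi_{kj}(l),\frac1{8m^2}\Bigr).$$
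Each $\phi_{kj}$ is convex, anonymous and nondecreasing. Hence $f$ is anonymous and nondecreasing, with $\Delta(f)=0$. Moreover $|f(l)-f(l')|\le\frac1n\sum_i|l_i-l'_i|\le\|l-l'\|$.

For $b\in[0,1]^{Km}$, let $l(b)$ give pair $j$ of type $k$ the losses $t_j\pm b_{kj}/(2m)$. This map is affine and injective. The losses of pair $j$ lie in $[(j-1)/m,j/m]$, so $\phi_{kj}(l(b))=b_{kj}/(4m^2)$. Therefore
$$f(l(b))=\frac1{4m^2}\cdot\frac1{Km}\sum_{k,j}\min(b_{kj},\tfrac12).$$

Draw $b$ uniformly from $\{0,1\}^{Km}$, conditioned on at most half of its entries being 1. This event has probability at least $1/2$, and on it $f(l(b))\le1/(16m^2)$.

Let $J=J_{1/(32m^2)}(f)$. Some reweighting by a factor of at most $J$ has a mean $\bar b$ with $f(l(\bar b))\le3/(32m^2)$. The average of $\min(\bar b_{kj},\frac12)$ is then at most $3/8$, so $\bar b$ is at distance at least $1/8$ from the constant vector $\frac12$. Lemma 11 gives $2J\ge e^{Km/32}$, and Theorem 4(a) completes the proof. ∎

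### A.4 Proof of Corollary 9

Let $\gamma=\epsilon/4$ and draw examples $z_1,\ldots,z_n$. Define $f(l)$ to be $\Phi$ of the empirical law of the pairs $(k(z_i),l_i)$. This objective is Lipschitz and anonymous, with $\Delta(f)=0$. Weighted empirical risk minimization implements exact calls for the losses $\ell_i(c)=e_c(z_i)$, with negative weights handled by flipping labels. By Theorem 8(a), we obtain a uniform mixture of $T=\lceil25/\gamma^2\rceil$ members of $\mathcal H$ with empirical error at most $\gamma$.

Fix, independently of the sample, a comparator $\bar c$ within $\gamma$ of the infimum. Consider the sets $\{z:k(z)=k,\ e_c(z)\le t\}$, where $c$ is either $\bar c$ or a uniform mixture of $T$ members of $\mathcal H$. By Sauer's lemma, their growth function is at most $K(n+1)((n+1)^{dT}+1)$. By the Vapnik–Chervonenkis inequality, for $n$ of the stated size, with probability at least $1-\delta$ all their empirical frequencies are within $\gamma^2/(2K)$ of their probabilities.

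Assume this event and fix such a $c$. Let $D_k(t)$ be the frequency minus the probability of the set above. A 1-Lipschitz test function $\varphi$ can be shifted to take values in $[0,1]$. Its empirical and true means then differ by
$$\sum_k\Bigl(\varphi(k,1)D_k(1)-\int_0^1\partial_t\varphi(k,t)\,D_k(t)\,dt\Bigr)\le\gamma^2 .$$
By Kantorovich duality, and since the space has diameter 1, the empirical and true laws satisfy $W_2^2\le W_1\le\gamma^2$. So the empirical and true values of $\Phi$ differ by at most $\gamma$, both for the output and for $\bar c$. The total error is at most $4\gamma=\epsilon$. ∎
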